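# Constrained Discounted Control of Piecewise Deterministic Markov Processes: Purification along the Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the discounted control, under finitely many constraints, of a piecewise deterministic Markov process whose jumps are controlled and whose flow is not. Costa, Dufour, and Piunovskiy obtained an optimal randomized stationary strategy for bounded jump rates, under nonexplosion and weak continuity conditions. We show that randomization is unnecessary at the interior states where the flow moves. Suppose that the jump rate has a majorant which is integrable along finite arcs of the flow. Then any stationary strategy can be made nonrandomized at all these states, in such a way that finitely many integrable costs are preserved exactly for a given initial law, and within $\varepsilon$ for all initial states from which they are integrable. Suppose also that the action sets are compact, the costs are nonnegative and lower semicontinuous, and the model is either weakly continuous or setwise continuous in the action alone. Then a feasible problem has an optimal stationary strategy of this form, whose occupation measure solves the associated linear program. The rates may be unbounded and the process may explode. Examples show that randomization can be unavoidable at boundary points and rest points, and that exact preservation can fail for two initial laws.

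**Key words.** constrained control, piecewise deterministic Markov process, discounted cost, linear programming, purification

**AMS subject classifications.** Primary, 90C40; Secondary, 60J25

## 1. Introduction

A piecewise deterministic Markov process (PDMP), in the sense of Davis [5], follows a flow $\phi$ between its jumps. It jumps spontaneously at rate $\lambda$ and is forced to jump on reaching the boundary. A kernel $Q$ gives its new position. We study the minimization of one expected discounted cost subject to bounds on finitely many others. The control acts continuously on $\lambda$ and $Q$, and it may be randomized and history dependent.

The closest earlier result is Theorem 6.14 of Costa, Dufour, and Piunovskiy [4]. It identifies the value with that of a linear program (LP) and provides an optimal *randomized* stationary strategy. Its existence part assumes a bounded rate, a uniform condition keeping forced jumps away from the boundary, and continuity conditions in both state and action, including continuity of the exit time. Unbounded rates are treated in [3], under a growth condition and with decisions taken only at jump times, and in [12] on a finite horizon. For processes with neither flow nor boundary, see [10].

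Our main result, Theorem 6.3, strengthens that of [4] in three respects.

- The optimal stationary strategy is nonrandomized at every interior state where the flow moves. It is nonrandomized everywhere if there are no rest points and the boundary is absent or uncontrolled.
- For nonnegative costs, no nonexplosion condition is needed. The bound on the rate is replaced by a majorant that is integrable along the flow, and continuous in the weakly continuous case.
- The weak continuity conditions may be replaced by setwise continuity in the action. The rate, the kernel, the costs, and the exit time then need no continuity in the state.

The first point rests on a purification result, Theorem 5.4, which needs no continuity or compactness assumption on the controlled data. In discrete time, Feinberg and Piunovskiy [8] proved that deterministic stationary policies suffice in atomless, uniformly absorbing models with bounded rewards. See [7] for an extension, [13] for models with transition densities, and [17] for nonstationary policies. These results concern a fixed initial law. The exact identity in Theorem 5.4 is their counterpart for PDMPs.

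Theorem 5.4 also shows that the *same* strategy reproduces the costs within $\varepsilon$ from *every* initial state at which they are integrable. This is false for atomless discrete-time models. In a one-step model with actions $a\in\{0,1\}$ and costs $(a,1-a)$, no deterministic policy approximates the fair coin at any state.

Several of our tools are known. Fictitious jumps are a form of uniformization; see [11] for PDMPs. The domination of an LP solution by a stationary strategy follows [6]. The stagewise compactness argument follows Schäl [18] and Balder [1]. Rapid switching combined with Brouwer's theorem is classical in deterministic control [9, 19]. The main new step is a switching *feedback* whose error is bounded by the expected sojourn time, uniformly over all starting points and all numbers of remaining jumps. Such errors can be summed even when the process explodes.

Section 2 describes the model, and section 3 states the problem and the assumptions. Section 4 characterizes occupation measures. Section 5 proves the purification theorem. Section 6 contains the main theorem and three examples.

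## 2. The controlled PDMP

This section recalls the model of [4], with a general initial law.

All sets, functions, and kernels are Borel. For a kernel $R$, a function $f$, and a measure $\mu$, the expressions $Rf$, $\mu R$, $\mu(f)$, and products of kernels have their usual meaning. We write $I_\Gamma$ for an indicator and $|\cdot|$ for the Euclidean norm, and we set $0\cdot\infty=0$. The state marginal of a state-action measure $\eta$ is $\widehat\eta$. The section at $x$ of a set $D$ of state-action pairs is $D(x)$.

### 2.1. Parameters of the model

- The state space $\mathbf X\subset\mathbb R^d$ is open, and $\phi$ is the flow of a Lipschitz vector field. The set of points of $\mathbf X$ at which the field does not vanish is $\mathbf M$. The points of $\mathbf X\setminus\mathbf M$ are the *rest points*.
- The exit time is $t^*(x)=\inf\{t>0:\phi(x,t)\notin\mathbf X\}$. The set $\mathbf\Xi$ consists of the points of $\partial\mathbf X$ reached by the flow from $\mathbf X$, and $\overline{\mathbf X}=\mathbf X\cup\mathbf\Xi$.
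- The action space $\mathbf A$ is a Borel space. The set $\mathbf K\subset\overline{\mathbf X}\times\mathbf A$ of feasible pairs has sections $\mathbf A(x)$ and contains the graph of a Borel map on $\overline{\mathbf X}$. Its parts over $\mathbf X$ and $\mathbf\Xi$ are $\mathbf K^g$ and $\mathbf K^i$.
- The jump rate is $\lambda:\mathbf K^g\to[0,\infty)$, and $Q$ is a stochastic kernel on $\mathbf X$ given $\mathbf K$.

The following condition, also used in [3], is in force throughout.

**(H1)** There is $\bar\lambda:\mathbf X\to[1,\infty)$ such that $\lambda(x,a)\le\bar\lambda(x)$ and $\int_0^t\bar\lambda(\phi(x,s))\,ds<\infty$ for all $x\in\mathbf X$ and all finite $t\le t^*(x)$.

### 2.2. Strategies and construction of the process

Let $T_0=0$, let $T_n$ and $X_n$ be the jump times and post-jump states, and put $H_n=(X_0,T_1,X_1,\dots,T_n,X_n)$. A strategy $u$ is a sequence of stochastic kernels $\pi_n(da|H_n,t)$ and $\gamma_n(db|H_n)$. When $X_n=y$, they are carried by $\mathbf A(\phi(y,t))$ for $t<t^*(y)$, and by $\mathbf A(\phi(y,t^*(y)))$ for $t^*(y)<\infty$, respectively. Put

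$$\lambda_n(t)=\int\lambda(\phi(y,t),a)\,\pi_n(da|H_n,t),\qquad \Lambda_n(t)=\int_0^t\lambda_n(s)\,ds .$$

Given $H_n$, the next jump is a natural jump into $dy'$ after a time $t<t^*(y)$ with probability

$$e^{-\Lambda_n(t)}\int\lambda(\phi(y,t),a)\,Q(dy'|\phi(y,t),a)\,\pi_n(da|H_n,t)\,dt .$$

With the remaining probability, there is no further jump if $t^*(y)=\infty$. If $t^*(y)<\infty$, there is instead a forced jump after time $t^*(y)$, with law $\int Q(\cdot|\phi(y,t^*(y)),b)\gamma_n(db|H_n)$.

Together with an initial law $\nu$ on $\mathbf X$, this defines $\mathbb P^u_\nu$. The process is $\xi_t=\phi(X_n,t-T_n)$ on $[T_n,T_{n+1})$. It is killed at $T_\infty=\lim T_n$, which may be finite.

## 3. Optimization problem and assumptions

### 3.1. Formulation of the problem

Fix $\alpha>0$. The occupation measure of $u$ is defined, for $f\ge0$ on $\mathbf K$, by

$$
\begin{aligned}
\eta^\nu_u(f)=\mathbb E^u_\nu\sum_{n\ge0}\Big[&\int_{T_n}^{T_{n+1}}e^{-\alpha t}\int f(\xi_t,a)\,\pi_n(da|H_n,t-T_n)\,dt\\
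&+I_{\{\text{jump }n+1\text{ is forced}\}}\,e^{-\alpha T_{n+1}}\int f(\xi_{T_{n+1}-},b)\,\gamma_n(db|H_n)\Big].
\end{aligned}\tag{1}
$$

Thus $\alpha\eta_u^\nu(\mathbf K^g)\le1$, with equality when $T_\infty=\infty$ a.s. We write $x$ in place of $\nu=\delta_x$.

Costs $C_0,\dots,C_p:\mathbf K\to\mathbb R$, bounds $d_1,\dots,d_p\in\mathbb R$, and an initial law $\nu$ are given. Put $\mathcal V_j(u,\nu)=\eta_u^\nu(C_j)$. A strategy is *feasible* if $\mathcal V_j(u,\nu)\le d_j$ for $1\le j\le p$. It is *optimal* if it minimizes $\mathcal V_0(\cdot,\nu)$ among feasible strategies.

A *stationary* strategy draws its action from $\pi(\cdot|x)$ at the current point $x\in\overline{\mathbf X}$, where $\pi(\mathbf A(x)|x)=1$. We regard $\pi$ as a kernel from $\overline{\mathbf X}$ to $\mathbf K$, so that $\pi f(x)=\int f(x,a)\pi(da|x)$. It is *pure along the flow* if $\pi(\cdot|x)$ is a Dirac measure for every $x\in\mathbf M$.

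### 3.2. Assumptions

The conditions below are used only where stated, and none is used in section 5. For $y\in\mathbf X$, put

$$S(y,t)=\exp\Big(-\alpha t-\int_0^t\bar\lambda(\phi(y,s))\,ds\Big),\qquad S(y,\infty)=0,\qquad \tau(y)=\int_0^{t^*(y)}S(y,t)\,dt>0 .$$

**(H2)** The rate $\lambda$ is bounded and $\sup_{x,u}\mathbb E_x^u\sum_{n\ge1}e^{-\alpha T_n}<\infty$. In this case we take $\bar\lambda$ constant.

**(H3)** For each $z\in\mathbf\Xi$, $\inf_{b\in\mathbf A(z)}Q\tau(z,b)>0$.

**(H4)** Either all the $C_j$ are nonnegative, or they are bounded below and (H2) holds.

**(W)** The sets $\mathbf A(x)$ are compact, and $x\mapsto\mathbf A(x)$ is upper semicontinuous on $\mathbf X$ and on $\mathbf\Xi$. On each of $\mathbf K^g$ and $\mathbf K^i$, the kernel $Q$ is weakly continuous and the $C_j$ are lower semicontinuous. The maps $\lambda$ and $t^*:\mathbf X\to(0,\infty]$ are continuous, and $\bar\lambda$ extends to a continuous real function on $\overline{\mathbf X}$.

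**(S)** For each fixed $x\in\overline{\mathbf X}$, the set $\mathbf A(x)$ is compact, the $C_j(x,\cdot)$ are lower semicontinuous, and $Qf(x,\cdot)$ is continuous for every bounded Borel $f$. For $x\in\mathbf X$, the function $\lambda(x,\cdot)$ is continuous.

By [4, Lemma 4.1], Assumptions (A1) and (A2), or (A1) and (A3), of that paper imply (H2). Hence the hypotheses of [4, Theorem 6.14(ii)] imply (H1), (H4), and (W).

## 4. Preliminary results

We express occupation measures through two kernels that do not depend on the strategy. For $y\in\mathbf X$, let

$$Nf(y)=\int_0^{t^*(y)}S(y,t)f(\phi(y,t))\,dt+S(y,t^*(y))\,f(\phi(y,t^*(y))),$$

where the last term is zero if $t^*(y)=\infty$. Let $J=J_1+J_0$, where

$$J_1=\lambda Q,\quad J_0=(\bar\lambda-\lambda)\delta_x\quad\text{on }\mathbf K^g,\qquad J_1=Q,\quad J_0=0\quad\text{on }\mathbf K^i .$$

The kernel $J_0$ describes fictitious jumps. Put $\omega=\bar\lambda$ on $\mathbf X$ and $\omega=1$ on $\mathbf\Xi$. Then $J1=\omega$, $NI_{\mathbf X}=\tau$, and $N\omega=1-\alpha\tau$. For stationary $\pi$, the kernel $P_\pi=N\pi J$ on $\mathbf X$ is therefore substochastic.

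**Lemma 4.1.** *Every occupation measure $\eta=\eta_u^\nu$ satisfies*

$$\widehat\eta=\nu N+\eta JN.\tag{2}$$

*For stationary $\pi$,*

$$\eta^\nu_\pi=\sum_{n\ge0}\nu P_\pi^nN\pi,\qquad\text{and hence}\qquad\sum_{n\ge0}P_\pi^n\tau\le\frac1\alpha.\tag{3}$$

*Proof.* Fix $H_n$ with $X_n=y$. Put $\ell(t)=\bar\lambda(\phi(y,t))-\lambda_n(t)$ and

$$s(t)=e^{-\alpha t-\Lambda_n(t)}=S(y,t)\exp\int_0^t\ell(r)\,dr.$$

The conditional expectation of the $n$th term of (1) is $e^{-\alpha T_n}m(f)$. Here $\widehat m$ is obtained from $\delta_yN$ by replacing $S(y,\cdot)$ with $s$, and the actions are distributed according to $\pi_n$ and $\gamma_n$. The conditional law of $X_{n+1}$, weighted by $e^{-\alpha(T_{n+1}-T_n)}$, is $mJ_1$.

Since $S(\phi(y,r),t-r)=S(y,t)/S(y,r)$, we have

$$s(t)=S(y,t)+\int_0^ts(r)\ell(r)S(\phi(y,r),t-r)\,dr .$$

This says that $\widehat m=\delta_yN+mJ_0N$. Let $m_n$ and $\nu_n$ be the expectations of $e^{-\alpha T_n}m$ and $e^{-\alpha T_n}\delta_{X_n}$. Then $\nu_0=\nu$, $\nu_{n+1}=m_nJ_1$, and $\widehat m_n=\nu_nN+m_nJ_0N$. Summing over $n$ gives (2).

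Now let $\pi$ be stationary. By induction, $\delta_yN(\pi J_0N)^k$ is obtained from $\delta_yN$ by replacing $S(y,t)$ with $S(y,t)(\int_0^t\ell)^k/k!$. Hence $\widehat m=\delta_yN'$, where $N'=\sum_kN(\pi J_0N)^k$, and

$$\widehat\eta^\nu_\pi=\nu\sum_n(N'\pi J_1)^nN' .$$

In the expansion of this nonnegative series, each product $N\pi J_{i_1}N\cdots\pi J_{i_k}N$ with $i_1,\dots,i_k\in\{0,1\}$ appears exactly once. This gives (3). ∎

**Definition 4.2.** A measure $\eta$ on $\mathbf K$ is *admissible* if it satisfies (2), $\alpha\eta(\mathbf K^g)\le1$, and $\widehat\eta$ is $\sigma$-finite.

**Lemma 4.3.**

(i) *Under (H3), the $\sigma$-finiteness in Definition 4.2 follows from the other two conditions. Under (H2) or (H3), every $\eta_u^\nu$ is admissible.*

(ii) *If $\eta$ is admissible, there is a stationary $\pi$ with $\eta^\nu_\pi\le\eta$. Under (H2), equality holds.*

*Proof.* (i) Evaluating (2) on $\mathbf X$ gives $\int_{\mathbf K^i}Q\tau\,d\eta\le1/\alpha$. Disintegrate the finite measure $Q\tau\cdot\eta|_{\mathbf K^i}$ as $\mu(dz)\rho(db|z)$. On $\mathbf\Xi$, the measure $\widehat\eta$ has $\mu$-density $\int Q\tau(z,b)^{-1}\rho(db|z)$, which is finite under (H3). Under (H2), $\eta_u^\nu$ is finite by (1).

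(ii) Disintegrate $\eta=\widehat\eta\pi$. Iterating (2) and using (3) gives $\widehat\eta\ge\widehat\eta^\nu_\pi$, hence $\eta\ge\eta^\nu_\pi$.

Under (H2) there is no explosion, so $\widehat\eta^\nu_\pi(\mathbf X)=1/\alpha$. The measure $\zeta=\widehat\eta-\widehat\eta_\pi^\nu$ is then carried by $\mathbf\Xi$. Evaluating (2) on $\mathbf X$ for both measures gives $\zeta\pi Q\tau=0$. Since $\tau>0$, we get $\zeta=0$. ∎

## 5. Purification along the flow

The main result of this section is Theorem 5.4. It is preceded by three lemmas, which replace a random draw by a rapidly varying function of the state. We use the following selection theorem [14, Corollary 18.7].

**Selection theorem.** *Let $Y,Z$ be Borel spaces, let $\rho$ be a stochastic kernel on $Z$ given $Y$, and let $D\subset Y\times Z$ be Borel. If $\rho(D(y)|y)>0$ for all $y$, then $D$ contains the graph of a Borel map from $Y$ to $Z$.*

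Call $\Gamma\subset\mathbf M$ a *cell*, with parameter $\delta>0$, if every $x\in\Gamma$ satisfies

$$t^*(x)>\delta,\qquad S(x,\delta)\ge\tfrac12,\qquad\phi(x,t)\notin\Gamma\quad\text{for }\delta\le t\le3\delta.$$

Borel subsets of cells are cells.

**Lemma 5.1.** *The set $\mathbf M$ is a countable union of cells.*

*Proof.* Let $x\in\mathbf M$. For a small rational $\delta>0$ we have $t^*(x)>\delta$, $S(x,\delta)\ge1/2$, and $\phi(x,t)\ne x$ on $[\delta,3\delta]$. By compactness, some member $O\ni x$ of a fixed countable base satisfies $\phi(O,t)\cap O=\emptyset$ on $[\delta,3\delta]$. Then $x$ lies in the cell $\{x'\in O\cap\mathbf M:t^*(x')>\delta,\ S(x',\delta)\ge1/2\}$. There are countably many pairs $(O,\delta)$. ∎

**Lemma 5.2.** *Let $\Gamma$ be a cell with parameter $\delta$, and let $n\ge1$. For $x\in\Gamma$, let $\psi(x)$ be the fractional part of $n\int_0^\delta I_\Gamma(\phi(x,t))\,dt$. Then, for every $y\in\mathbf X$, the level sets of $\psi$ are $N(y,\cdot)$-null. Moreover,*

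$$\|N(I_\Gamma\, b\circ\psi)(y)\|\le\frac{2\sup\|b\|}{n\delta}\,\tau(y)$$

*for every step function $b$ from $[0,1)$ to a Banach space with $\int_0^1b=0$.*

*Proof.* Consider the set of $t<t^*(y)$ with $\phi(y,t)\in\Gamma$. Any two of its points are at distance less than $\delta$ or more than $3\delta$. It therefore splits into countably many classes $L_h$ of diameter at most $\delta$, whose infima $t_h$ are at least $3\delta$ apart. For $t\in L_h$,

$$\int_0^\delta I_\Gamma(\phi(y,t+s))\,ds=\operatorname{Leb}(L_h\cap[t,\infty)).$$

For each $r$, the function on the right carries Lebesgue measure on $L_h\cap[0,r]$ to Lebesgue measure on an interval. This proves the first assertion. Since $b$ has mean zero, it also gives

$$\Big\|\int_{L_h\cap[0,r]}b(\psi(\phi(y,t)))\,dt\Big\|\le\frac{\sup\|b\|}n .$$

On $L_h$, write $S(y,t)=\int_0^{S(y,t_h)}I_{\{S(y,t)>v\}}\,dv$. As $S(y,\cdot)$ decreases, we obtain

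$$\Big\|\int_{L_h}S(y,t)\,b(\psi(\phi(y,t)))\,dt\Big\|\le\frac{\sup\|b\|}n\,S(y,t_h).$$

Finally, $t_h+\delta<t^*(y)$, and $S(y,t_h+\delta)\ge S(y,t_h)/2$ by continuity. The intervals $[t_h,t_h+\delta]$ are disjoint, so $\sum_hS(y,t_h)\le2\tau(y)/\delta$. ∎

The next lemma imitates a stationary strategy while reserving adjustable fractions $\theta_l$ of the time for prescribed actions $e_l$.

**Lemma 5.3.** *Let $\pi$ be stationary, and let $Y\subset\mathbf M$ and $K_0\subset\mathbf K$ satisfy $\pi(K_0(x)|x)=1$ on $Y$. Let $\mathbf g$ map $K_0\cap(Y\times\mathbf A)$ into a separable Banach space, each $\mathbf g(x,\cdot)$ being Bochner integrable with mean zero under $\pi(\cdot|x)$. Let $B_1,\dots,B_k\subset Y$, where $k\ge0$, and let $e_l:B_l\to\mathbf A$ have graphs in $K_0$. Put $\Theta=\{\theta\in\mathbb R_+^k:\sum_l\theta_l\le1\}$.*

*For each $\varepsilon>0$ there are a partition $(Y_i)_{i\ge1}$ of $Y$ and maps $f_\theta:Y\to\mathbf A$, $\theta\in\Theta$, with graphs in $K_0$, such that the following hold.*

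(a) *The function $\mathbf g(x,f_\theta(x))$ is bounded on each $Y_i\times\Theta$. With*

$$\Delta_\theta(x)=\mathbf g(x,f_\theta(x))-\sum_l\theta_lI_{B_l}(x)\,\mathbf g(x,e_l(x)),$$

*we have, for all $y\in\mathbf X$, $i\geq 1$, and $\theta\in\Theta$,*

$$\|N(I_{Y_i}\Delta_\theta)(y)\|\le\varepsilon\big[N(y,Y_i)+2^{-i}\tau(y)\big].\tag{4}$$

(b) *Outside $\bigcup_lB_l$, the map $f_\theta$ does not depend on $\theta$. For each $\theta$ there is a set, null for every $N(y,\cdot)$, such that for $x$ outside it $f_{\theta'}(x)=f_\theta(x)$ when $\theta'$ is close enough to $\theta$.*

*Proof.* In a separable Banach space, the averages of i.i.d. Bochner integrable vectors converge a.s. to their mean [16, Chapter 7]. So for each $x\in Y$ there is a least $m=m(x)$ such that

$$\Big\{(a_1,\dots,a_m)\in K_0(x)^m:\ \Big\|\frac1m\sum_{h=1}^m\mathbf g(x,a_h)\Big\|<\frac\varepsilon3\Big\}$$

has positive $\pi(\cdot|x)^{\otimes m}$-measure. The function $m$ is Borel. On each of its level sets, the selection theorem gives a Borel choice $(a_1(x),\dots,a_m(x))$ from the displayed set.

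By Lemma 5.1 and separability, $Y$ can be partitioned into cells $Y_i$, with parameters $\delta_i$, on each of which:

- $m$ and all the $I_{B_l}$ are constant;
- each $\mathbf g(x,a_h(x))$, and each $\mathbf g(x,e_l(x))$ with $Y_i\subset B_l$, stays within $\varepsilon/3$ of a constant vector.

Let $R_i$ bound the norms of these finitely many vectors. Choose $n_i$ with $4R_i/(n_i\delta_i)\le\varepsilon2^{-i}$, and let $\psi_i$ be the corresponding function of Lemma 5.2.

Divide $[0,1)$ into consecutive half-open intervals. First take one of length $\theta_l$, labeled $e_l$, for each $l$ with $Y_i\subset B_l$. Divide the remainder into $m$ equal intervals, labeled $a_1,\dots,a_m$. For $x\in Y_i$, let $f_\theta(x)$ be the value at $x$ of the label of the interval containing $\psi_i(x)$. The boundedness in (a) is then clear.

Let $b_\theta$ be the step function equal on each interval to the constant vector of its label, and let $\bar b_\theta$ be its mean. On $Y_i$,

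$$\|\mathbf g(x,f_\theta(x))-b_\theta(\psi_i(x))\|\le\frac\varepsilon3,\qquad\Big\|\bar b_\theta-\sum_l\theta_lI_{B_l}(x)\mathbf g(x,e_l(x))\Big\|\le\frac{2\varepsilon}3 .$$

Thus $\Delta_\theta$ is within $\varepsilon$ of $(b_\theta-\bar b_\theta)\circ\psi_i$, and Lemma 5.2 gives (4).

The first assertion of (b) holds by construction. The second holds because the endpoints of the intervals are continuous in $\theta$ and the level sets of the $\psi_i$ are null. ∎

**Theorem 5.4.** *Assume only (H1). Let $\pi$ be stationary, let $\nu$ be an initial law, and let $c:\mathbf K\to\mathbb R^r$ satisfy $\eta_\pi^\nu(|c|)<\infty$. Put $F=\{y\in\mathbf X:\eta^y_\pi(|c|)<\infty\}$.*

*For every $\varepsilon_0>0$ there is a stationary strategy $\sigma$, pure along the flow and equal to $\pi$ outside $\mathbf M$, such that $c$ is integrable for $\eta^\nu_\sigma$ and for every $\eta_\sigma^y$ with $y\in F$, and*

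$$\eta^\nu_\sigma(c)=\eta^\nu_\pi(c),\qquad\sup_{y\in F}\big|\eta^y_\sigma(c)-\eta^y_\pi(c)\big|\le\varepsilon_0 .$$

*Proof.* By splitting each coordinate into its positive and negative parts, we may assume $c\ge0$. Note that $\nu(F)=1$. For a nonnegative scalar or vector function $h$ on $\mathbf K$, write

$$V^h_\sigma(y)=\eta_\sigma^y(h),\qquad G^h=h+JV^h_\pi .$$

By (3), $V_\pi^h=N\pi G^h$.

*Step 1: the allowed actions.* Let $Y$ be the set of $x\in\mathbf M$ at which $\pi G^c$ is finite. Let $K_1$ be the set of $(x,a)\in\mathbf K$ with $x\in Y$ and $G^c(x,a)$ finite. On $K_1$, put

$$g(x,a)=G^c(x,a)-\pi G^c(x).$$

Let $\Sigma\subset\mathbb R^r$ be the support of the image under $g$ of the finite measure $\eta^\nu_\pi|_{K_1}$, and let $E$ be the linear span of $\Sigma$. The set $D=\{(x,a)\in K_1:g(x,a)\notin E\}$ is $\eta_\pi^\nu$-null. We write $G^D,V^D$ for $G^{I_D},V^{I_D}$.

Let $K_0$ consist of the pairs $(x,a)\in\mathbf K$ with $x\in\mathbf M$ such that

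$$x\in Y\ \Rightarrow\ (x,a)\in K_1,\qquad\quad \pi G^D(x)=0\ \Rightarrow\ G^D(x,a)=0 .$$

Then $\pi(K_0(x)|x)=1$ on $\mathbf M$. Suppose that $\sigma$ equals $\pi$ outside $\mathbf M$ and is given on $\mathbf M$ by a map with graph in $K_0$. We claim that

$$N(y,\mathbf M\setminus Y)=P_\sigma(y,\mathbf X\setminus F)=0\quad(y\in F),\qquad\eta^\nu_\sigma(D)=0.\tag{5}$$

If $y\in F$, then $\pi G^c$ is finite $N(y,\cdot)$-a.e., and hence so is $\sigma G^c$. This proves the first part. Likewise, if $V^D_\pi(y)=0$, then $\sigma G^D=0$ holds $N(y,\cdot)$-a.e. That is, $N\sigma I_D(y)=0$ and $P_\sigma V_\pi^D(y)=0$. Iteration gives $V^D_\sigma(y)=0$. This applies to $\nu$-almost every $y$ and proves (5).

*Step 2: correcting actions.* If $E=\{0\}$, put $k=0$ and go to Step 3.

Otherwise, for each unit vector $z\in E$ there is $v\in\Sigma$ with $z\cdot v<0$. If not, $z\cdot g\ge0$ would hold $\eta^\nu_\pi$-a.e. on $K_1$. Since $\pi g=0$ on $Y$, this would force $z\cdot g=0$ a.e., so that $z\perp E$, which is impossible. By compactness there are $v_1,\dots,v_k\in\Sigma$ and $\beta>0$ such that

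$$\min_l z\cdot v_l\le-2\beta\qquad\text{for all unit }z\in E.\tag{6}$$

For $R$ large, each of the sets

$$D_l=\big\{(x,a)\in K_0\cap K_1:\ |g(x,a)-v_l|<\beta,\ \ \bar\lambda(x)+|G^c(x,a)|+|\pi G^c(x)|\le R\big\}$$

has positive $\eta_\pi^\nu$-measure. Put $B_l=\{x:\pi(D_l(x)|x)>0\}$, so that $\widehat\eta_\pi^\nu(B_l)>0$. Select $e_l:B_l\to\mathbf A$ with graph in $D_l$.

*Step 3: comparison of costs.* Enlarge the cost to $\tilde c=(c,I_{B_1},\dots,I_{B_k})$. For $n\in\{0,1,\dots,\infty\}$, put

$$V_n=\sum_{q<n}P_\pi^qN\pi\tilde c,\qquad G_n=\tilde c+JV_n,\qquad g_n=G_n-\pi G_n\ \text{ on }K_1 .$$

The added coordinates of $G_n$ are at most $1+\bar\lambda/\alpha$ on $\mathbf K^g$. By monotone convergence, $g_n\to g_\infty$ on $K_1$. The first $r$ coordinates of $g_\infty$ form $g$.

Hence $\mathbf g=(g_n)_n$ takes values in the separable Banach space of convergent sequences in $\mathbb R^{r+k}$, with the supremum norm. We have $\|\mathbf g\|\le|G_\infty|+|\pi G_\infty|$. So $\mathbf g(x,\cdot)$ is integrable with mean zero, and there is a constant $R'$ with $\|\mathbf g(x,e_l(x))\|\le R'$ on every $B_l$.

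Apply Lemma 5.3, with $\varepsilon$ to be chosen in Step 5. Extend all the $f_\theta$ to $\mathbf M\setminus Y$ by one fixed selector of $K_0$. Let $\sigma_\theta$ use $f_\theta$ on $\mathbf M$ and $\pi$ elsewhere.

Fix $\theta$ and write $\sigma=\sigma_\theta$. Define

$$\rho_n(y)=\sum_i\int_{Y_i}g_n(x,f_\theta(x))\,N(y,dx).$$

By (4), the $i$th term has norm at most $(\varepsilon+R')N(y,Y_i)+\varepsilon2^{-i}\tau(y)$, for every $n$. Its integrand is bounded uniformly in $n$. Therefore $|\rho_n|\le(2\varepsilon+R')\tau$ and $\rho_n\to\rho_\infty$ pointwise.

On $F$, (5) gives $N\sigma G_n=N\pi G_n+\rho_n$, that is,

$$N\sigma\tilde c+P_\sigma V_n=V_{n+1}+\rho_n .$$

Since $P_\sigma$ does not leave $F$, induction yields

$$\sum_{q<n}P_\sigma^qN\sigma\tilde c=V_n+\sum_{q<n}P_\sigma^q\rho_{n-1-q}\qquad\text{on }F.$$

Let $n\to\infty$. By (3) and dominated convergence, $V_\sigma^{\tilde c}$ is finite on $F$, and

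$$V^{\tilde c}_\sigma(y)-V^{\tilde c}_\pi(y)=\sum_{q\ge0}P^q_\sigma\rho_\infty(y)=\sum_i\int_{Y_i}g_\infty(x,f_\theta(x))\,\widehat\eta^y_\sigma(dx).\tag{7}$$

The $i$th term of the last series has norm at most

$$(\varepsilon+R')\,\widehat\eta^y_\sigma(Y_i)+\varepsilon2^{-i}/\alpha.\tag{8}$$

Integrating (4) against $\sum_qP^q_\sigma(y,\cdot)$ and summing over $i$ gives

$$\Big|V^{\tilde c}_\sigma(y)-V^{\tilde c}_\pi(y)-\sum_l\theta_l\int_{B_l}g_\infty(x,e_l(x))\,\widehat\eta^y_\sigma(dx)\Big|\le\frac{2\varepsilon}\alpha.\tag{9}$$

In particular,

$$\big|V^{\tilde c}_\sigma(y)-V^{\tilde c}_\pi(y)\big|\le\frac{2\varepsilon+R'\sum_l\theta_l}\alpha\qquad(y\in F).\tag{10}$$

By integration, (7)–(10) also hold with $\nu$ in place of $y$.

*Step 4: the error map.* Put $\Phi(\theta)=\eta^\nu_{\sigma_\theta}(c)-\eta_\pi^\nu(c)$. By (5) and (7), $\Phi$ takes values in $E$. We show that it is continuous on $\Theta$ when $k\ge1$.

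Let $\sigma=\sigma_\theta$, $\sigma'=\sigma_{\theta'}$, and $Z=\{f_\theta\ne f_{\theta'}\}$. Then $Z\subset\bigcup_lB_l$, so $\bar\lambda\le R$ on $Z$. For $\Gamma\subset\mathbf X$, put $w_n=\sum_{q<n}P_\sigma^qNI_\Gamma$, and define $w_n'$ in the same way from $\sigma'$. Since $0\le w'_n\le1/\alpha$,

$$|w_{n+1}-w'_{n+1}|\le P_\sigma|w_n-w'_n|+|(P_\sigma-P_{\sigma'})w'_n|\le P_\sigma|w_n-w'_n|+\frac R\alpha NI_Z .$$

Consequently,

$$\sup_{\Gamma\subset\mathbf X}\big|\widehat\eta_\sigma^\nu(\Gamma)-\widehat\eta^\nu_{\sigma'}(\Gamma)\big|\le\frac R\alpha\,\widehat\eta^\nu_\sigma(Z).$$

By Lemma 5.3(b) and (3), $\widehat\eta^\nu_\sigma(Z)\to0$ as $\theta'\to\theta$. Thus $\widehat\eta^\nu_{\sigma_\theta}|_{\mathbf X}$ is continuous in $\theta$ in total variation. With the boundedness in Lemma 5.3(a), it follows that each term of the last series in (7), taken for $\nu$, is continuous in $\theta$.

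By (8), the tail of this series after $n$ terms is bounded by

$$(\varepsilon+R')\,\widehat\eta^\nu_{\sigma_\theta}\Big(\bigcup_{i>n}Y_i\Big)+\varepsilon2^{-n}/\alpha .$$

These bounds are continuous in $\theta$ and decrease to zero. By Dini's theorem the series converges uniformly, so $\Phi$ is continuous.

*Step 5: exact correction.* If $k=0$, then $\Phi=0$, and (10) finishes the proof once $2\varepsilon/\alpha\le\varepsilon_0$.

Otherwise, put $b=\min_l\widehat\eta_\pi^\nu(B_l)>0$ and $\varepsilon_1=\min\{\varepsilon_0,b/2\}$. None of $k,\beta,b,R'$ depends on $\varepsilon$. Choose $t\in(0,1/k]$, and then $\varepsilon$, so that

$$\frac{R'kt}\alpha\le\frac{\varepsilon_1}2,\qquad\frac{2\varepsilon}\alpha<\min\Big\{\frac{\varepsilon_1}2,\frac{t\beta b}2\Big\}.$$

For $\theta\in[0,t]^k$, (10) gives the uniform estimate of the theorem. Applied to the added coordinates, it also gives $\widehat\eta^\nu_{\sigma_\theta}(B_l)\ge b/2$.

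For $z$ in the closed unit ball of $E$, put

$$\theta_l(z)=t\min\big\{1,\,(-z\cdot v_l/\beta-1)^+\big\}.$$

Let $|z|=1$. Whenever $\theta_l(z)>0$, we have $z\cdot g(x,e_l(x))<0$ on $B_l$. By (6), for at least one $l$ we have $\theta_l(z)=t$ and $z\cdot g(x,e_l(x))<-\beta$ on $B_l$. Hence (9) gives

$$z\cdot\Phi(\theta(z))\le\frac{2\varepsilon}\alpha-\frac{t\beta b}2<0 .$$

If $\Phi(\theta(\cdot))$ had no zero in the ball, Brouwer's theorem would give a fixed point of $z\mapsto\Phi(\theta(z))/|\Phi(\theta(z))|$. This would be a unit vector with $z\cdot\Phi(\theta(z))>0$, a contradiction. So $\Phi(\theta(z))=0$ for some $z$, and $\sigma=\sigma_{\theta(z)}$ has the required properties. ∎

## 6. The constrained problem and the LP approach

This section proves the main result, Theorem 6.3. We first define the linear program and establish a compactness lemma. Since the total number of jumps is not controlled, the lemma works one stage at a time.

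**Definition 6.1.** The program $\mathbb{LP}$ is to minimize $\eta(C_0)$ over the admissible measures $\eta$ with $\eta(C_j)\le d_j$ for $1\le j\le p$.

Under (H4) these integrals are well defined, because under (H2) admissible measures are finite by Lemma 4.3. Under the hypotheses of [4, Theorem 6.14], with $\nu=\delta_{x_0}$, this is the program of [4]. Indeed, in both programs the admissible measures are then exactly the occupation measures, by Lemma 4.3 and [4, Theorem 6.7].

Introduce the substochastic kernel

$$\widetilde P(dx'|x,a)=\omega(x)^{-1}\,JN(dx'|x,a)\,\omega(x').$$

A *chain* is a sequence $(\mu_k)_{k\ge0}$ of measures on $\mathbf K$ with $\widehat\mu_0=\omega\cdot\nu N$ and $\widehat\mu_{k+1}=\mu_k\widetilde P$. Its members have mass at most one, and convex combinations of chains are chains.

**Lemma 6.2.** *Suppose that the $C_j$ are bounded below and that (W) or (S) holds. Then (H3) holds. Moreover, for any sequence of chains $\mu^n$ there are a chain $\mu$ and a sequence $\bar\mu^n$, which is a subsequence or the sequence of Cesàro means of a subsequence, such that*

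$$\mu_k(f/\omega)\le\liminf_n\bar\mu^n_k(f/\omega)\qquad\text{for all }k\text{ and all }f\in\{C_0,\dots,C_p,I_{\mathbf X},1\}.\tag{11}$$

*Proof under (W).* Give $\overline{\mathbf X}$ the topology of the disjoint union of $\mathbf X$ and $\mathbf\Xi$, so that $\omega$ is continuous. Let $f$ be bounded and continuous on $\overline{\mathbf X}$, and let $y_n\to y$ in $\mathbf X$.

We have $S(y_n,t^*(y_n))\to S(y,t^*(y))$. If $t^*(y)=\infty$, this follows from $S(y_n,t)\le e^{-\alpha t}$. If $t^*(y)<\infty$, the arcs from $y$ and from $y_n$, for $n$ large, lie in a subset of $\overline{\mathbf X}$ that is compact in $\mathbb R^d$. The function $\bar\lambda$ is bounded there, and dominated convergence applies.

The functions

$$t\mapsto I_{\{t<t^*(y_n)\}}S(y_n,t)\big(\alpha+\bar\lambda(\phi(y_n,t))\big)$$

converge a.e. to the corresponding function for $y$. Their integrals $1-S(y_n,t^*(y_n))$ converge to its integral. By Scheffé's lemma they converge in $L^1$. The exit points also converge when $t^*(y)<\infty$. Therefore $N(\omega f)$ is bounded and continuous, and so is $\widetilde Pf$. Taking $f=I_{\mathbf X}/\omega$ shows that $\tau$ is continuous, and compactness of $\mathbf A(z)$ gives (H3).

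On a Borel space, a weakly convergent sequence of finite measures is uniformly tight, and a bounded uniformly tight sequence has a weakly convergent subsequence [2, section 8.6]. By upper semicontinuity, the part of $\mathbf K$ over a compact set is compact. So if $\widehat\mu_k^n$ converges weakly along a subsequence, then $\mu^n_k$ converges weakly to some $\mu_k$ along a further subsequence. Along it, $\widehat\mu^n_{k+1}\to\mu_k\widetilde P$.

Starting from the fixed marginal $\widehat\mu_0$, a diagonal argument produces a limit chain. Each $f/\omega$ in (11) is lower semicontinuous and bounded below, so (11) follows.

*Proof under (S).* The function $Q\tau(z,\cdot)$ is continuous and positive on a compact set, which gives (H3). Also, $\widetilde P(\Gamma|x,\cdot)$ is continuous for all $\Gamma$ and $x$.

Embed $\mathbf A$ in a compact metric space $\mathbf A'$. Take a probability $\kappa$ dominating all the $\widehat\mu^n_k$, and write $\mu_k^n(dx,da)=\kappa(dx)\mu^n_k(x,da)$. Komlós' theorem [15] states that a bounded sequence in $L^1(\kappa)$ has a subsequence all of whose further subsequences have Cesàro means converging a.e. to one integrable function.

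Apply it to $x\mapsto\mu^n_k(x,h)$, for all $k$ and all $h$ in a countable dense subset of $C(\mathbf A')$ containing $1$. A diagonal argument gives Cesàro means such that, for $\kappa$-a.e. $x$ and all $k$, the measures $\bar\mu^n_k(x,\cdot)$ converge weakly to a finite measure $\mu_k(x,\cdot)$. Since $\mathbf A(x)$ is compact, the limit is carried by $\mathbf A(x)$ and the convergence holds on $\mathbf A(x)$. Put $\mu_k(dx,da)=\kappa(dx)\mu_k(x,da)$.

We show by induction that $\bar\mu^n_k(\cdot,1)\to\mu_k(\cdot,1)$ in $L^1(\kappa)$. For $k=0$ the sequence is constant. If the claim holds for $k$, generalized dominated convergence gives $\bar\mu_k^n\widetilde P(\Gamma)\to\mu_k\widetilde P(\Gamma)$ for every $\Gamma$. By the Vitali–Hahn–Saks theorem, the densities $\bar\mu^n_{k+1}(\cdot,1)$ are uniformly integrable. They converge a.e., hence in $L^1$, and $\widehat\mu_{k+1}=\mu_k\widetilde P$.

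Thus $\mu$ is a chain and the total masses converge. To obtain (11), add a constant that makes $f/\omega$ nonnegative, use lower semicontinuity on each $\mathbf A(x)$, and apply Fatou's lemma. ∎

**Theorem 6.3.** *Suppose that (H1) and (H4) hold.*

(i) *Under (H2) or (H3), the following three numbers are equal: the value of $\mathbb{LP}$, the infimum of $\mathcal V_0(u,\nu)$ over all feasible strategies, and the same infimum over the feasible stationary strategies that are pure along the flow.*

(ii) *Suppose that (W) or (S) holds and that a feasible strategy exists. Then there is an optimal stationary strategy $\sigma$ that is pure along the flow, and $\eta^\nu_\sigma$ solves $\mathbb{LP}$. In particular, if $\mathbf A(x)$ is a singleton at every rest point and every point of $\mathbf\Xi$, there is an optimal nonrandomized stationary strategy.*

(iii) *Under the hypotheses of (ii), let $\pi$ be any optimal stationary strategy with $\mathcal V_0(\pi,\nu)<\infty$, and let $\varepsilon>0$. Then $\sigma$ can be chosen equal to $\pi$ outside $\mathbf M$ and such that, for $0\le j\le p$,*

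$$\mathcal V_j(\sigma,\nu)=\mathcal V_j(\pi,\nu),\qquad|\mathcal V_j(\sigma,x)-\mathcal V_j(\pi,x)|\le\varepsilon$$

*at every $x$ where $\mathcal V_0(\pi,x),\dots,\mathcal V_p(\pi,x)$ are finite.*

*Proof of item* (i). By Lemma 4.3(i), the first number is at most the second, and the second is clearly at most the third.

Let $\eta$ be feasible for $\mathbb{LP}$. By Lemma 4.3(ii) and (H4), there is a stationary $\pi$ with $\mathcal V_j(\pi,\nu)\le\eta(C_j)$ for all $j$. Under (H4), a cost with a finite criterion is absolutely integrable. Apply Theorem 5.4 to $c=(C_0,\dots,C_p)$, replacing $C_0$ by $0$ if $\mathcal V_0(\pi,\nu)=\infty$. The resulting strategy is feasible and pure along the flow, and its objective value is at most $\eta(C_0)$.

*Proof of item* (ii). By Lemma 6.2, item (i) applies. Let $d_0$ be the common value. By (H4), $d_0>-\infty$. If $d_0=\infty$, the proof of (i) already provides the strategy.

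Otherwise, take feasible stationary strategies $\pi^n$ with finite objective values tending to $d_0$. The measures

$$\mu^n_k=\omega\cdot\nu P^k_{\pi^n}N\pi^n$$

form chains, and $\sum_k\omega^{-1}\mu^n_k=\eta^\nu_{\pi^n}$ by (3). Take $\mu$ and $\bar\mu^n$ from Lemma 6.2, and put $\eta=\sum_k\omega^{-1}\mu_k$.

The chain relations give (2). By (11) and Fatou's lemma, $\alpha\eta(\mathbf K^g)\le1$. Hence $\eta$ is admissible by Lemma 4.3(i). We claim that

$$\eta(C_j)\le\liminf_n\sum_k\bar\mu^n_k(C_j/\omega)\le d_j,\qquad0\le j\le p.\tag{12}$$

The second inequality follows from the choice of the $\pi^n$. For nonnegative costs, the first follows from (11) and Fatou's lemma.

In the other case of (H4), $\bar\lambda$ is constant, and there is $L<\infty$ with $\sum_kP_\pi^kN1\le L$ for every stationary $\pi$. The functions $P^k_\pi1$ decrease in $k$, and $P_\pi1\le\bar\lambda N1$. Hence $P_\pi^m1\le\bar\lambda L/m$, and

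$$\sum_{k\ge m}P^k_\pi N1\le\bar\lambda L^2/m .$$

The same bound holds for $\sum_{k\ge m}\bar\mu^n_k(1/\omega)$ and, by (11), for $\sum_{k\ge m}\mu_k(1/\omega)$. The negative parts of the tails in (12) therefore vanish uniformly. Applying (11) to the first $m$ terms and letting $m\to\infty$ proves (12).

Thus $\eta$ solves $\mathbb{LP}$. The construction in the proof of (i) turns it into an optimal $\sigma$ that is pure along the flow. The measure $\eta^\nu_\sigma$ is admissible, so it also solves $\mathbb{LP}$.

*Proof of item* (iii). Apply Theorem 5.4 to $\pi$ and $c=(C_0,\dots,C_p)$. ∎

Theorem 6.3 contains [4, Theorem 6.14(ii)], and it contains [4, Theorem 6.14(i)] for costs bounded below. Under (H2) with bounded costs, the estimate in (iii) holds at every $x\in\mathbf X$.

**Remark 6.4.** Theorem 5.4 also preserves constraints imposed at all initial states, provided they hold with a uniform margin. Suppose that the costs are integrable under a stationary $\pi$ from $\nu$ and from every state, and that $\mathcal V_j(\pi,x)\le d_j(x)-\varepsilon$ for all $x$ and all $j\ge1$. Then some stationary strategy that is pure along the flow has the same criteria from $\nu$ and respects the bounds $d_j(x)$ at every $x$.

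The following examples show the limits of the results.

**Example 1 (randomization outside $\mathbf M$ can be necessary).** Take $\mathbf X=(-\infty,0)$, $\phi(x,t)=x+t$, $\lambda=0$, and $\nu=\delta_{-1}$, with no running costs. At the boundary let $\mathbf A(0)=\{0,1\}$, $Q(\cdot|0,b)=\delta_{-1}$, $C_0(0,b)=b$, and $C_1(0,b)=1-b$.

Every strategy has $\mathcal V_0+\mathcal V_1=\kappa$, where $\kappa=\sum_{n\ge1}e^{-\alpha n}$. With $d_1=\kappa/2$, the value is $\kappa/2$, attained by a fair coin. A feasible nonrandomized stationary strategy must use $b=1$ and costs $\kappa$. The same example works at a rest point with $\lambda=0$, using running costs and $\kappa=1/\alpha$.

**Example 2 (exactness can fail for two initial laws).** Take $\mathbf X=\mathbb R$, $\phi(x,t)=x+t$, $\alpha=1$, $\mathbf A=\{0,1\}$, $\lambda(x,a)=aI_{[0,1]}(x)$, and $Q=\delta_2$. Let $c_1(x)=e^{3x}I_{[0,1]}(x)$ and $c_2=I_{(1,2)}$. Let $\pi$ be the fair coin, and let $\nu'$ be uniform on $[0,1]$.

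For stationary $\sigma$, put $s(t)=\exp(-t-\int_0^t\sigma(\{1\}|x)\,dx)$. Then

$$\eta^0_\sigma(c_1)=\int_0^1e^{3t}s(t)\,dt,\qquad\eta^0_\sigma(c_2)=(1-e^{-1})s(1),\qquad\eta_\sigma^{\nu'}(c_2)=\eta^0_\sigma(c_2)\int_0^1\frac{dt}{s(t)} .$$

For $\pi$ we have $s(t)=e^{-3t/2}$. If $\sigma$ gives the same three numbers as $\pi$, then both displayed integrals equal $\int_0^1e^{3t/2}dt$. It follows that

$$\int_0^1\big(e^{3t/2}s(t)^{1/2}-s(t)^{-1/2}\big)^2dt=0 .$$

Hence $s(t)=e^{-3t/2}$, and $\sigma(\{1\}|x)=1/2$ a.e. on $[0,1]$. So no strategy that is pure along the flow matches $\pi$ for both $\delta_0$ and $\nu'$. In particular, Theorem 5.4 fails with $\varepsilon_0=0$.

**Example 3 (item (i) needs a condition at the boundary).** Keep the state space, flow, rate, and initial law of Example 1. Let $\mathbf A(0)=\{1,2,\dots\}$, $Q(\cdot|0,b)=\delta_{-2^{-b}}$, and $C_0=I_{\mathbf X}$, with no constraints. Neither (H2) nor (H3) holds.

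Using $b=n$ at the $n$th visit to the boundary gives $T_\infty=2$ and cost $(1-e^{-2\alpha})/\alpha$. Under a stationary strategy the times between jumps are i.i.d. and positive, so there is no explosion and the cost is $1/\alpha$.
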